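# Minimax estimation of the scale parameter of the generalized Slepian process: three phase transitions and an arcsine law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centered Gaussian process with covariance $(1-C|h|^s)^+$, where $s\in(0,1]$ is known, is observed at $n+1$ equispaced points of $[0,1]$. For $C<1$, Azaïs, Bachoc, Lagnoux and Nguyen computed the Cramér–Rao bound, equivalent to $2C^2/n$, as a benchmark for quadratic variations. We determine how far this benchmark can be beaten when $C$ ranges over a compact interval of $(1,\infty)$. The minimax relative squared error is equivalent to $2/n$ if and only if $s<1/2$, and it has order $n^{-1-2s}$ if $s>1/2$. For $s=1/2$ it equals $n^{-\alpha+o(1)}$, where $\alpha\in[1,2]$ is an explicit function of the left endpoint of the interval. This function changes form when the squared endpoint crosses $1+4\pi^2$, $1+16\pi^2$ and $1+24\pi^2$. Locally at the first threshold, the best probability of reaching a given polynomial accuracy is given by an arcsine law.

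## 1 Introduction

**General context and state of the art.** Suppose that the semi-variogram of a Gaussian process behaves like $C|h|^s$ near the origin. The scale parameter $C$ is commonly estimated by quadratic variations [7]. For known smoothness, Azaïs, Bachoc, Lagnoux and Nguyen [1] proved central limit theorems for such estimators and proposed to aggregate them. To judge the outcome, they computed the Cramér–Rao bound for the fractional Brownian motion and for the generalized Slepian process, whose covariance is
$$k_C(h)=(1-C|h|^s)^+,\qquad 0<s\le 1. \tag{1}$$
In both cases the bound on the relative variance is equivalent to $2/n$, and their aggregated estimators come numerically close to it.

Efficient scale estimation has also been studied for Gaussian time series [14] and, recently, for large classes of fields on a fixed domain [3, 15]. The general theory of Castruccio [3] again gives $2/n$. In dimension one, it requires a power-law expansion of the spectral density with a remainder of relative order greater than $1/2$. The same restriction appears for compactly supported covariances in [2].

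**Framework and motivation.** The treatment of model (1) in [1] is restricted to $C<1$ (see Section 2.2 there, and Lemma 4.3, whose parameter is our $2C$). The increments on $[0,1]$ are then exactly those of a fractional Brownian motion.

We study the case $C>1$, where the range $\rho=C^{-1/s}$ lies inside the observation window. The covariance has a kink at lag $\rho$, which adds to the spectral density a ripple of relative size $|\lambda|^{s-1}\cos(\rho\lambda)$. Since the variance is fixed by (1), locating the kink is a second way of estimating $C$. The remainder condition above fails precisely when $s\ge1/2$.

**State of the art on delays and threshold effects.** Locating the kink resembles estimating a lead–lag time [6]. Koike [9] obtained the rate $n^{-3/2}$ for a small lag between Brownian motions, and our result for $s=1$ is its analogue. Threshold effects in delay estimation are classical in communication theory, and Merhav [13] relates them to the random energy model. The function $\mathcal E$ in (3) below is the known reliability function of orthogonal signals in white noise [5, Section 8.2]. In our problem the competing values of $\rho$ are not orthogonal: for $s=1/2$ their scores form a log-correlated field, and the first threshold is the critical point of Kahane's multiplicative chaos [8].

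**Contributions of the paper.** We work in model (1), with $s$ known, an equispaced design and $C$ in a compact interval of $(1,\infty)$. The main results concern $s=1/2$.

- We find the exact exponents of the minimax squared error and of the minimax tail probabilities (Theorem 3.2). They vary continuously with the parameter, and the first one passes through four regimes.
- Below the first threshold the rate of the squared error remains $1/n$, but the constant $2$ can be strictly improved (Theorem 3.3).
- In a window of width $(\log n)^{-1/2}$ around the first threshold, we compute the limit of the best probability of reaching accuracy $n^{-t}$. At the threshold itself it is given by an arcsine law (Theorem 3.4).

To our knowledge, these results are new. Theorem 3.1 completes the picture for $s\neq1/2$. Its first part belongs to the regular regime of [3] and is included for comparison.

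The proofs adapt several known ideas: the comparison of reproducing kernels in $L^2$ [11], the decomposition along a spine [12], the converse argument of Verdú and Han [17], and Fano's metric for tree codes [4].

**Organization of the paper.** Section 2 describes the setting. Section 3 defines the estimators and states the results. Section 4 concludes, and the Appendix contains the proofs.

## 2 General setting and assumptions

### 2.1 Assumptions on the process

The process $X$ is centered, stationary and Gaussian, with covariance (1) and known $s$. We observe $\mathbf X=(X(k/n))_{0\le k\le n}$. The parameter $C$ belongs to $J=[C_-,C_+]$, with $1<C_-<C_+<\infty$. We index the law of $\mathbf X$ by $C$ or by $\rho=C^{-1/s}$, as convenient. The minimax risk is
$$R_n(J)=\inf_{\widehat C}\ \sup_{C\in J}\ \mathbb E_C\big[(\widehat C/C-1)^2\big].$$

We fix a compact interval $I\subset(0,1)$ whose interior contains all possible ranges. An estimator $\hat\rho$ of the range is converted into an estimator of $C$ by projecting it on $\{C^{-1/s}:C\in J\}$ and raising it to the power $-s$. The errors on the two scales are then comparable.

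Throughout, $n$ is large. The letter $K$ and the symbols $\lesssim$, $\asymp$, $O$, $o$ refer to bounds that are uniform in the parameters and indices.

### 2.2 Whitened quadratic forms

Let $\Lambda=[-\pi n,\pi n]$. Integrals written without a differential, and $L^p$ norms of functions, are taken on $\Lambda$ with respect to $d\lambda/2\pi$. A *symbol* is a bounded real even function on $\Lambda$, extended periodically. For a symbol $y$, let
$$T(y)=\Big(\int e^{i\lambda(k-l)/n}y(\lambda)\Big)_{0\le k,l\le n}.$$
We whiten the data with a fixed Matérn covariance. Put $c_s=2\Gamma(s+1)\sin(\pi s/2)$ and
$$f(\lambda)=c_s(1+\lambda^2)^{-(1+s)/2},\qquad w(\lambda)=\sum_{l\in\mathbb Z}f(\lambda+2\pi nl),$$
$$G=T(w),\qquad \mathcal T(y)=G^{-1/2}T(wy)G^{-1/2}.$$
The map $\mathcal T$ is linear and order preserving, and $\mathcal T(1)=\mathrm{Id}$. For $Z\in\mathbb R^{n+1}$, set
$$U(y;Z)=\tfrac12\big(Z^\top\mathcal T(y)Z-\operatorname{tr}\mathcal T(y)\big).$$

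When $s=1/2$, we also use $N=\lfloor\log n\rfloor$, $j_0=\lceil N/2\rceil$ and, for integers $0\le j\le m\le N$,
$$a_r(\lambda)=-\sqrt{\frac{2}{\pi r|\lambda|}}\,\cos(r\lambda),\qquad a_r^{j,m}=a_r\,\mathbf 1_{\{e^j<|\lambda|\le e^m\}}.$$
Thus $a_r$ is the ripple produced by a range $r$. Finally, let
$$q(C)=\frac{C^2-1}{4\pi^2},\qquad C_*=\sqrt{1+4\pi^2}, \tag{2}$$
so that $q(C_*)=1$, and define
$$\mathcal E(q)=\begin{cases}0,&q\le1,\\ (\sqrt q-1)^2,&1\le q\le4,\\ q/2-1,&q\ge4.\end{cases}\tag{3}$$

## 3 Estimation of the scale parameter

### 3.1 Definition of the estimators

**The pilot estimator** is $\bar C=\mathbf X^\top G^{-1}\mathbf X/(n+1)$. Let $\bar\rho$ be the projection of $\bar C^{-1/s}$ on $I$, and write $\widehat U(y)=U(y;(\bar CG)^{-1/2}\mathbf X)$.

**The lag estimator** ($s>1/2$). Let $Y_k=n^{s/2}(X(k/n)-X((k-1)/n))$ and $\hat c(k)=(n-k)^{-1}\sum_{l=1}^{n-k}Y_lY_{l+k}$. Let $\hat k$ minimize $\hat c(k)$ over $k/n\in I$, and set
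$$\hat\rho_{\rm lag}=\frac1n\,\frac{\sum_{|k-\hat k|\le1}k\,\hat c(k)}{\sum_{|k-\hat k|\le1}\hat c(k)}.$$

**The scan estimator** ($s=1/2$). The estimator $\hat\rho_{\rm scan}$ maximizes $\widehat U(a_r^{j_0,N})$ over the points $r\in e^{-N}\mathbb Z$ such that $|r-\bar\rho|\le Nn^{-1/2}$.

**The penalized scan estimator** ($s=1/2$). The pair $(\hat\rho_{\rm pen},\hat m)$ maximizes
$$\widehat U(a_r^{j_0,m})-(q(\bar C)+1)(m-j_0)$$
over $j_0\le m\le N$ and $r\in e^{-m}\mathbb Z$ such that $|r-\bar\rho|\le Nn^{-1/2}$.

### 3.2 Main results

**Theorem 3.1 (Away from $s=1/2$).**

1. If $0<s<1/2$, then $nR_n(J)\to2$, and $\bar C$ attains this limit.
2. If $1/2<s\le1$, then $R_n(J)\asymp n^{-1-2s}$, and the lag estimator attains this order.

**Theorem 3.2 (Exact exponents).** Let $s=1/2$ and $q=q(C_-)$. Then $R_n(J)=n^{-\alpha+o(1)}$, where
$$\alpha=\min\{2,\,1+\mathcal E(q)/2\}=\begin{cases}1,& C_-^2\le1+4\pi^2,\\ 1+\frac12(\sqrt q-1)^2,&1+4\pi^2\le C_-^2\le1+16\pi^2,\\ \frac12+\frac q4,&1+16\pi^2\le C_-^2\le1+24\pi^2,\\ 2,&C_-^2\ge1+24\pi^2.\end{cases}$$
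Moreover, for every $t\in(1/2,1)$,
$$\inf_{\widehat C}\ \sup_{C\in J}\ \mathbb P_C\big(|\widehat C-C|>n^{-t}\big)=n^{-(1-t)\mathcal E(q)+o(1)}.$$
The scan estimator attains all these exponents.

**Theorem 3.3 (The constant).** Let $s=1/2$. Then $\limsup nR_n(J)<2$ for every $J$. If $C_-<C_*$, then also $\liminf nR_n(J)>0$.

**Theorem 3.4 (The critical window).** Let $s=1/2$, and let $C_*$ be interior to $J$. Fix $x\in\mathbb R$, and let $J_n$ be the interval of radius $n^{-1/2}$ centered at $C_*+x/\sqrt{\log n}$. For a standard Brownian motion $B$, let $\tau_x$ be the maximizer on $[1/2,1]$ of
$$u\mapsto\sqrt2\,B_u+\frac{C_*x}{2\pi^2}\,u.$$
Then, for every $t\in(1/2,1)$,
$$\lim_{n\to\infty}\ \sup_{\widehat C}\ \inf_{C\in J_n}\ \mathbb P_C\big(|\widehat C-C|\le n^{-t}\big)=\mathbb P(\tau_x>t).$$
The penalized scan estimator attains this limit for all $x$ and $t$. For $x=0$, the limit equals $\frac2\pi\arcsin\sqrt{2-2t}$.

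### 3.3 Comparison with quadratic variations

A quadratic form $F$ in $n+1$ centered Gaussian variables satisfies $\operatorname{Var}F\ge2(\mathbb EF)^2/(n+1)$, by the Cauchy–Schwarz inequality applied to its eigenvalues. Its relative squared error as an estimator of $C$ is therefore at least $2/(n+3)$. This covers all quadratic variations and all their aggregates with deterministic weights.

In model (1) with $C>1$, these estimators thus miss the minimax risk whenever $s\ge1/2$. They miss it by a power of $n$ if $s>1/2$, or if $s=1/2$ and $C_->C_*$.

## 4 Conclusion

For the generalized Slepian process with $C>1$, the benchmark $2/n$ is correct exactly when $s<1/2$. At $s=1/2$, every exponent between $1$ and $2$ occurs as the exponent of a minimax risk.

The gains rely on the link $C=\rho^{-s}$. If the variance is a free parameter, the model contains a pure scale family and the lower bound $2/n$ returns. We have not identified the factors $n^{o(1)}$ in Theorem 3.2, nor the exact constant in Theorem 3.3.

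## Appendix A. Proofs

### A.1 Preliminary results

Write $[\lambda]=1+\operatorname{dist}(\lambda,2\pi n\mathbb Z)$. From the definition of $w$,
$$w\asymp[\lambda]^{-1-s},\qquad |w'|\lesssim w/[\lambda].\tag{4}$$
For a matrix, $\|A\|_p$ is the Schatten norm, and $\|A\|_\infty$ is the operator norm.

We use the following standard facts about $Z^\top AZ$, where $A$ is symmetric and $Z\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|_\infty\lesssim1$.

- Its variance is $2\operatorname{tr}(A\Sigma A\Sigma)$, and its fourth central moment is $O(\|A\|_2^4)$.
- It deviates from its mean by more than $K(\|A\|_2\sqrt z+\|A\|_\infty z)$ with probability at most $4e^{-z}$ [10, Lemma 1].
- A vector of such centered forms, with $\|A\|_2=O(1)$ and $\|A\|_\infty\to0$, has only Gaussian limit points.

**Lemma A.1.** The vector $(CG)^{-1/2}\mathbf X$ has covariance $\mathrm{Id}+\mathcal T(b_\rho)$, where the symbols $b_\rho$ satisfy
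$$\mathrm{Id}+\mathcal T(b_\rho)\asymp\mathrm{Id},\qquad |b_\rho|\lesssim[\lambda]^{s-1},\qquad |b_\rho-b_{\rho'}|\lesssim|\rho-\rho'|\,[\lambda]^s.\tag{5}$$
If $s=1/2$, then in addition
$$|b_\rho-a_\rho^{0,N}|\lesssim[\lambda]^{-3/2}+n^{-1/2},\qquad \int b_\rho=o(\sqrt n).\tag{6}$$

*Proof.* We have $k_C=Cg_\rho$ with $g_\rho(h)=\int_0^\rho su^{s-1}\mathbf 1_{\{|h|<u\}}du$. Its Fourier transform is
$$\hat g_\rho(\lambda)=2s|\lambda|^{-1-s}\int_0^{\rho|\lambda|}u^{s-1}\sin u\,du.$$
Put $\beta_\rho=\hat g_\rho/f-1$. Folding the Fourier inversion formula onto $\Lambda$ gives the stated covariance, with
$$b_\rho(\lambda)=\sum_{l\in\mathbb Z}\beta_\rho(\lambda+2\pi nl)\,\frac{f(\lambda+2\pi nl)}{w(\lambda)}.$$
This is a weighted average of values of $\beta_\rho$.

Let $s<1$. An integration by parts shows that, for $|\lambda|\ge1$,
$$\beta_\rho(\lambda)=-\frac{2s}{c_s}(\rho|\lambda|)^{s-1}\cos(\rho\lambda)+O(|\lambda|^{s-2}).\tag{7}$$
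Also $\hat g_\rho>0$, because $u^{s-1}$ is strictly decreasing. By continuity, $1+\beta_\rho\asymp1$. The first two bounds in (5) follow.

For $s=1$, the function $\beta_\rho$ is bounded, so among these two bounds only the lower matrix bound needs proof. Given $v\in\mathbb R^{n+1}$, put $\Phi(t)=\sum_{k/n\le t}v_k$. Then
$$\sum_{k,l}v_kv_l\,g_\rho((k-l)/n)=\int_{\mathbb R}(\Phi(t)-\Phi(t-\rho))^2dt\gtrsim\int_0^2\Phi(t)^2dt,$$
by telescoping, since $\Phi$ vanishes on $(-\infty,0)$. The matrix $G$ corresponds to the covariance $e^{-|h|}$. Hence $v^\top Gv=2\int_0^\infty\Psi(t)^2dt$, with $\Psi(t)=\Phi(t)-\int_0^te^{u-t}\Phi(u)du$. As $\Psi(t)=\Psi(1)e^{1-t}$ for $t\ge1$, we get $v^\top Gv\lesssim\int_0^2\Phi(t)^2dt$, which is the required bound.

For every $s$, comparing Fourier coefficients gives
$$w\,(b_\rho-b_{\rho'})=\int_{\rho'}^\rho su^{s-1}\,\frac1n\sum_{|k|<nu}e^{-i\lambda k/n}\,du.$$
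The Dirichlet kernel inside is $O(1/[\lambda])$. This proves the last bound in (5).

Now let $s=1/2$, so that the main term of (7) is $a_\rho$. For $\lambda\in\Lambda$, the indices $l\ne0$ carry a total weight $O(([\lambda]/n)^{3/2})$. Hence $|b_\rho-\beta_\rho|\lesssim n^{-1/2}$ on $\Lambda$, which gives the first part of (6).

Finally, $2\pi\int b_\rho=\int_{\mathbb R}\beta_\rho f/w\,d\lambda$, and replacing $\beta_\rho$ by $a_\rho$ costs $O(1)$. What remains is a bounded multiple of
$$\sqrt n\int_{\mathbb R}\cos(n\rho v)\,|v|^{-1/2}\,\frac{f(nv)}{w(nv)}\,dv.$$
The ratio $f(nv)/w(nv)$ converges almost everywhere and is $O(\min(1,|v|^{-3/2}))$. So $|v|^{-1/2}f(nv)/w(nv)$ converges in $L^1(\mathbb R)$, and the Riemann–Lebesgue lemma completes the proof. ∎

**Lemma A.2.** Let $D(\lambda)=n^{-1}\sum_{k=0}^ne^{i\lambda k/n}$. There is a Hermitian projection kernel $\mathcal K$ on $\Lambda$ such that
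$$\operatorname{tr}\mathcal T(y)=\int y(\lambda)\mathcal K(\lambda,\lambda),\qquad \operatorname{tr}\mathcal T(y)\mathcal T(z)=\iint y(\lambda)z(\mu)|\mathcal K(\lambda,\mu)|^2,$$
$$\|\mathcal K(\cdot,\mu)-D(\cdot-\mu)\|_2\lesssim[\mu]^{-(1-s)/2}.\tag{8}$$
Consequently, $\mathcal K(\mu,\mu)=1+O([\mu]^{-(1-s)/2})$, and $\|\mathcal T(y)\|_p\lesssim\|y\|_p$ for $1\le p\le\infty$.

*Proof.* Let $\mathcal H$ be the span of the functions $\sqrt w\,e^{i\lambda k/n}$, $0\le k\le n$. Let $\Pi$ be the orthogonal projection on $\mathcal H$, and let $\mathcal K$ be its kernel. Then $\mathcal T(y)$ is the matrix of $\Pi y\Pi$ in an orthonormal basis of $\mathcal H$, which gives the trace formulas.

Fix $\mu$ and put $\varepsilon=1/(4[\mu])$, so that $n\varepsilon\gtrsim1$. Let $\chi_-$ be the trapezoidal function equal to $1$ on $[\varepsilon,1-\varepsilon]$ and supported on $[0,1]$. Let $\chi_+$ be the one equal to $1$ on $[0,1]$ and supported on $[-\varepsilon,1+\varepsilon]$. Set
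$$D_\pm(\lambda)=\frac1n\sum_{k\in\mathbb Z}\chi_\pm(k/n)e^{i(\lambda-\mu)k/n},\qquad d(\lambda)=\operatorname{dist}(\lambda-\mu,2\pi n\mathbb Z).$$
Parseval's identity and summation by parts give
$$\|D_\pm-D(\cdot-\mu)\|_2^2\lesssim\varepsilon,\qquad\|dD_\pm\|_2^2\lesssim1/\varepsilon,\qquad|D_\pm|\lesssim1/d.$$

Let $u=\sqrt{w/w(\mu)}\,D_-$ and $v=\sqrt{w(\mu)/w}\,D_+$. We have $u\in\mathcal H$, and $\int\phi\bar v=\phi(\mu)$ for all $\phi\in\mathcal H$. Hence $\mathcal K(\cdot,\mu)=\Pi v$, and
$$\|\mathcal K(\cdot,\mu)-u\|_2\le\|v-u\|_2.$$

By (4) and $s\le1$, we have $|\sqrt{w(\mu)/w}-1|\lesssim d/[\mu]$ everywhere. So $\|v-D_+\|_2^2\lesssim[\mu]^{-1}$. In the same way, the region $[\lambda]\ge[\mu]/2$ contributes $O([\mu]^{-1})$ to $\|u-D_-\|_2^2$. On the remaining region $d\ge[\mu]/2$, and the contribution is at most
$$K[\mu]^{-2}\int([\mu]/[\lambda])^{1+s}\lesssim[\mu]^{s-1}.$$
This proves (8).

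The estimate on the diagonal follows from $\mathcal K(\mu,\mu)=\|\mathcal K(\cdot,\mu)\|_2^2$ and $\|D\|_2^2=1+1/n$. Jensen's inequality, applied to each eigenvector, gives $\|\mathcal T(y)\|_p^p\le\operatorname{tr}\mathcal T(|y|^p)\lesssim\|y\|_p^p$. The case $p=\infty$ is immediate. ∎

For $s=1/2$, call a symbol *admissible* if
$$|y|\lesssim|\lambda|^{-1/2}\mathbf 1_{\{\sqrt n/2\le|\lambda|\le n\}}.$$
Such a symbol satisfies $\|y\|_1\lesssim\sqrt n$, and $\|y\|_p\lesssim n^{-1/12}$ for $p\ge3$. The symbols $a_r^{j,m}$ with $j\ge j_0$ are admissible.

**Lemma A.3.** Let $s=1/2$, let $y$ be admissible, and let $r\in I$ and $0\le j\le m\le N$. If $z$ is a symbol with $|z|\lesssim[\lambda]^{-3/2}+n^{-1/2}$, then
$$\operatorname{tr}\mathcal T(y)\mathcal T(a_r^{j,m}+z)=(1-r)\int y\,a_r^{j,m}+o(1)+O(n^{-1/2}\|y\|_1).$$

*Proof.* By Lemma A.2, the contribution of $z$ is $O(\|y\|_\infty+n^{-1/2}\|y\|_1)$.

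Write $a=a_r^{j,m}$ and $F=|D|^2$. By (8), the integral of $\big||\mathcal K(\lambda,\mu)|^2-F(\lambda-\mu)\big|$ in $\lambda$ is $O([\mu]^{-1/4})$, and symmetrically in $\mu$. By Cauchy–Schwarz, replacing $|\mathcal K|^2$ with $F(\lambda-\mu)$ in the trace formula costs at most
$$K\Big(\int y^2[\lambda]^{-1/4}\Big)^{1/2}\Big(\int a^2[\mu]^{-1/4}\Big)^{1/2}=o(1).$$

It remains to evaluate $\iint y(\lambda)F(t)a(\lambda-t)$. Since $y$ and $a$ are supported in $[-n,n]$, the periodic copies of $a$ do not contribute. Write $a(\lambda)=h(\lambda)\cos(r\lambda)$, where $h$ is uniformly bounded and has uniformly bounded variation. Then $\|h(\cdot-t)-h\|_{3/2}\lesssim|t|^{2/3}$. As $F(t)\lesssim[t]^{-2}$, Hölder's inequality shows that replacing $h(\lambda-t)$ with $h(\lambda)$ costs $O(\|y\|_3)=o(1)$.

Finally, $F$ is even, and $\int F(t)\cos(rt)$ equals $1-r+1/n$ when $nr$ is an integer. Its derivative in $r$ is $O(\log n)$, so it equals $1-r+O(n^{-1}\log n)$ in general. Since $\int|ya|\lesssim\log n$, the result follows. ∎

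We now describe the field of scores for $s=1/2$. Fix a possible range $\rho_0=C_0^{-2}$ and an integer $j\in[j_0,N]$. Put $q=q(C_0)$ and $Z=(C_0G)^{-1/2}\mathbf X$. For $|r-\rho_0|\le1/N$ and $j\le m\le N$, let
$$U_{r,m}=U(a_r^{j,m};Z).$$
Let $\ell(r,r')$ be the integer part of $\log(1/|r-r'|)$, clipped to $[j,N]$, and define
$$\Gamma\big((r,m),(r',m')\big)=2q\,\big(\min\{m,m',\ell(r,r')\}-j\big).$$
We say that a law has *profile* $\nu$ if
$$\log\mathbb E\exp\Big(\sum_kt_kU_{p_k}\Big)=\sum_kt_k\nu(p_k)+\frac12\sum_{k,l}t_kt_l\,\Gamma(p_k,p_l)+O(1)$$
for every bounded number of indices $p_k=(r_k,m_k)$ and bounded coefficients $t_k$. *Tilting* a law by $Y$ means giving it a density proportional to $e^Y$.

**Proposition A.4.**

1. If $|\rho-\rho_0|\lesssim n^{-1/2}$, then $\mathbb P_\rho$ has profile $\Gamma(\cdot,(\rho,N))$. The means and covariances of the $U_p$ are given by this profile and by $\Gamma$, up to $O(1)$.
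2. The law $\mathbb Q$ under which $Z\sim\mathcal N(0,\mathrm{Id}+\mathcal T(b_{\rho_0}-a_{\rho_0}^{j,N}))$ has profile $0$. Its tilt by a bounded combination $\sum t_kU_{p_k}$ has profile $\sum t_k\Gamma(\cdot,p_k)$.
3. Let $\mathbb Q_\rho$ be the tilt of $\mathbb Q$ by $U_{\rho,N}$, where $|\rho-\rho_0|\lesssim e^{-j}$. For each $\eta\in(0,1)$, all large $n$ and all events $A$,
$$\mathbb P_\rho(A)\le K_\eta\,\mathbb Q_\rho(A)^{1-\eta},\qquad \mathbb Q_\rho(A)\le K_\eta\,\mathbb P_\rho(A)^{1-\eta}.\tag{9}$$

*Proof.* In parts 1 and 2, $Z$ has covariance $\Sigma=\mathrm{Id}+B$, where $B=\mathcal T(b)$. By (6), the symbol $b$ equals $a_\rho^{0,N}+z$ in part 1 and $a_{\rho_0}^{0,j}+z$ in part 2, with $z$ as in Lemma A.3. In both cases $\|B\|_3\lesssim1$ and $\Sigma\asymp\mathrm{Id}$.

Let $y$ be admissible and $A=\mathcal T(y)$, so that $\|A\|_3=o(1)$. Then
$$\log\mathbb Ee^{U(y;Z)}=-\tfrac12\log\det(\mathrm{Id}-A\Sigma)-\tfrac12\operatorname{tr}A=\tfrac12\operatorname{tr}AB+\tfrac14\operatorname{tr}(A\Sigma A\Sigma)+o(1).$$
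Here $\frac12\operatorname{tr}AB$ is the exact mean of $U(y;Z)$. For two such matrices, Hölder's inequality gives $\operatorname{tr}(A\Sigma A'\Sigma)=\operatorname{tr}AA'+o(1)$. By Lemma A.3,
$$\tfrac12\operatorname{tr}\mathcal T(a_r^{j,m})\mathcal T(a_{r'}^{j,m'})=\frac{1-r'}{2\pi^2\sqrt{rr'}}\int_{e^j}^{e^{\min(m,m')}}\frac{\cos((r-r')\lambda)+\cos((r+r')\lambda)}{\lambda}\,d\lambda+o(1).$$
The prefactor is $2q+O(1/N)$, and the integral is $\min\{m,m',\ell(r,r')\}-j+O(1)$. So this expression equals $\Gamma+O(1)$.

The same computation gives the mean in part 1. In part 2 the mean is $O(1)$, because $a_r^{j,m}$ and $a_{\rho_0}^{0,j}$ have disjoint supports. The profile of a tilt is obtained as a ratio of two Laplace transforms.

For part 3, take $\Sigma$ as in part 2 and $A=\mathcal T(a_\rho^{j,N})$. The covariance of $Z$ under $\mathbb Q_\rho$ is
$$(\Sigma^{-1}-A)^{-1}=\Sigma+A+R,\qquad \|R\|_2\lesssim\|A\|_4\|B\|_4+\|A\|_4^2=o(1).$$
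The covariance under $\mathbb P_\rho$ differs from $\Sigma+A$ by $\mathcal T(d)$, where
$$d=(C/C_0-1)(1+b_\rho)+(b_\rho-a_\rho^{j,N})-(b_{\rho_0}-a_{\rho_0}^{j,N}).$$
By (5) and (6), $|d|\lesssim n^{-1/2}+e^{-j}[\lambda]^{1/2}\mathbf 1_{\{|\lambda|\le e^j\}}$ on $\Lambda$. Thus $\|d\|_2\lesssim1$ and $\|d\|_\infty=o(1)$.

The relative eigenvalues $1+\delta_k$ of the two covariances therefore satisfy $\sum\delta_k^2\lesssim1$ and $\max|\delta_k|=o(1)$. The $p$-th moment of either likelihood ratio has the form
$$\prod_k(1+\delta_k)^{(1-p)/2}(1+(1-p)\delta_k)^{-1/2}.$$
It is bounded for each fixed $p$ and large $n$, and Hölder's inequality gives (9). ∎

We record one consequence of the form of $\Gamma$. Let $i=\min\{m,\ell(r,r')\}$. If the profile agrees with a bounded multiple of $\Gamma(\cdot,(r,N))$ at $(r',m)$ and $(r,i)$, then, for bounded $t$,
$$\mathbb E\exp\big(t(U_{r',m}-U_{r,i})\big)\asymp e^{t^2q(m-i)}.\tag{10}$$

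**Lemma A.5.** Let $s\le1/2$, $\zeta_n=\sqrt n(\bar C/C-1)$ and $Z=(CG)^{-1/2}\mathbf X$. Uniformly in $C\in J$, the variable $\zeta_n$ converges in law to $\mathcal N(0,2)$ and has a bounded fourth moment.

If $s=1/2$, then outside an event whose probability decays faster than any power of $n$,
$$|\zeta_n|\le N^{2/3}\quad\text{and}\quad|\widehat U(y)-U(y;Z)|\lesssim|\zeta_n|\ \text{ for all admissible }y.$$

*Proof.* We have $\bar C/C=|Z|^2/(n+1)$. By Lemmas A.1 and A.2, $\|\mathcal T(b_\rho)\|_2^2\lesssim\log n$. The trace of $\mathcal T(b_\rho)$ is $O(n^s)$ if $s<1/2$, and it is $\int b_\rho+O(n^{1/4})=o(\sqrt n)$ if $s=1/2$. The claims on $\zeta_n$ follow from the facts on quadratic forms.

Next,
$$\widehat U(y)-U(y;Z)=\tfrac12(C/\bar C-1)\,Z^\top\mathcal T(y)Z,\tag{11}$$
and $|Z^\top\mathcal T(y)Z|\lesssim Z^\top\mathcal T([\lambda]^{-1/2})Z$. The last form has mean $O(\sqrt n)$. It exceeds $K\sqrt n$ with probability at most $4e^{-\sqrt n}$. ∎

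### A.2 Proof of the exact exponents

*Proof of Theorem 3.2, upper bounds.* Apply Proposition A.4 with $\rho_0=\rho$ and $j=j_0$, so that here $q=q(C)$. Let $r_0$ be a point of $e^{-N}\mathbb Z$ nearest to $\rho$. For $j_0\le i\le N$, put $\Delta=N-i$ and
$$\mathcal R_i=\{r\in e^{-N}\mathbb Z:\ |r-\rho|\le2Nn^{-1/2},\ \ell(r,\rho)=i\}.$$
This set has $O(Ne^\Delta)$ points, all within $O(Ne^{-i})$ of $\rho$.

Let $Y_r=U_{r,N}-U_{\rho,i}$. For $r\in\mathcal R_i$ and bounded $u,v$, the profile of $\mathbb P_\rho$ gives
$$\mathbb E\exp(uY_r+vY_{r_0})\asymp\exp\big(q\Delta(u^2+v^2+2v)\big).\tag{12}$$

Outside the exceptional event of Lemma A.5, the point $r_0$ is a candidate in the scan, and every candidate lies in some $\mathcal R_i$. The event $\hat\rho_{\rm scan}\in\mathcal R_i$ then forces $Y_r\ge Y_{r_0}-\delta$ for some $r\in\mathcal R_i$, where $\delta=KN^{2/3}$.

If $q\ge4$, use (12) with $u=1/2$ and $v=-1/2$. By Markov's inequality and a union bound, the last event has probability at most $KNe^{\delta}e^{(1-q/2)\Delta}$.

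If $1\le q\le4$, put $\theta=q^{-1/2}\in[1/2,1]$. By (12),
$$\mathbb P(Y_{r_0}\le2\theta q\Delta)\lesssim e^{-q(1-\theta)^2\Delta}.$$
Also by (12),
$$\begin{aligned}\sum_{r\in\mathcal R_i}\mathbb P(Y_r\ge Y_{r_0}-\delta,\ Y_{r_0}>2\theta q\Delta)&\le\sum_{r\in\mathcal R_i}\mathbb E\,e^{\theta(Y_r-Y_{r_0}+\delta)+(2\theta-1)(Y_{r_0}-2\theta q\Delta)}\\&\lesssim Ne^\delta e^{(1-q+2q\theta(1-\theta))\Delta}.\end{aligned}$$
Both exponents equal $-(\sqrt q-1)^2\Delta$.

The case $q\le1$ is trivial, since $\mathcal E(q)=0$. So in all cases
$$\mathbb P_\rho(\hat\rho_{\rm scan}\in\mathcal R_i)\le\exp\big(-\mathcal E(q(C))(N-i)+O(N^{2/3})\big).$$
The function $\mathcal E(q(C))$ is nondecreasing in $C$. Summing over $i\le tN+O(\log N)$ gives the tail bound. Summing over all $i$ with weights $N^2e^{-2i}$ gives the bound on the squared error, because the exponent is affine in $i$ and is largest at $i=j_0$ or $i=N$. ∎

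*Proof of Theorem 3.2, lower bounds.* Take $\rho_0=C_-^{-2}$, so that $q=q(C_-)$. Let $j\in[j_0,N]$ and $\Delta=N-j$. We show that every estimator satisfies
$$\sup_\rho\mathbb P_\rho(A_\rho)\ge e^{-\mathcal E(q)\Delta-o(N)},\qquad A_\rho=\{|\hat\rho-\rho|>e^{-j}\},\tag{13}$$
the supremum being over the possible ranges. The choice $j=tN-O(1)$ then gives the tail bound, and the choices $j=j_0$ and $j=N$ give the bound on the squared error.

Consider the two sets of possible ranges
$$\mathcal G_1=\{\rho_0-ke^{-N}:k\in\mathbb Z,\ 0\le k<e^\Delta\},\qquad\mathcal G_2=\mathcal G_1-4e^{-j}.$$
For $\rho\in\mathcal G_1$ and $r\in\mathcal G_2$, we have $\ell(\rho,r)=j$, and at least one of $A_\rho$ and $A_r$ occurs.

Fix $\theta\in[1/2,1]$. For $k=1,2$, let $H_k=\sum_{r'\in\mathcal G_k}e^{\theta U_{r',N}}$. Let $\mathbb Q_{\rho r}$ be the tilt of $\mathbb Q$ by $\theta(U_{\rho,N}+U_{r,N})$, which is symmetric in $\rho$ and $r$. Its normalizing constant has order $e^{2\theta^2q\Delta}$, while that of $\mathbb Q_\rho$ has order $e^{q\Delta}$. Inserting $1=\sum_{r\in\mathcal G_2}e^{\theta U_{r,N}}/H_2$, we obtain
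$$\mathbb Q_\rho(A_\rho)\asymp e^{(2\theta^2-1)q\Delta}\sum_{r\in\mathcal G_2}\mathbb E_{\mathbb Q_{\rho r}}\Big[\mathbf 1_{A_\rho}\,\frac{e^{(1-\theta)U_{\rho,N}}}{H_2}\Big].\tag{14}$$
The analogous formula holds with the two sets exchanged.

We now work under $\mathbb Q_{\rho r}$. Chernoff's bound, with a parameter of order $N^{-1/3}$, shows that with probability $1-o(1)$,
$$|U_{r,m}-2\theta q(m-j)|\le N^{2/3}\qquad\text{for all }j\le m\le N.$$
The same holds for $U_{\rho,m}$.

Group the terms of $H_2$ according to $m=\ell(r',r)$. Each group has $O(e^{N-m})$ terms, so (10) gives
$$H_2=\sum_{m=j}^Ne^{\theta U_{r,m}}\xi_m,\qquad\mathbb E\xi_m\lesssim e^{(1+\theta^2q)(N-m)}.$$
By Markov's inequality, with probability $1-o(1)$,
$$H_2\le e^{\kappa\Delta+O(N^{2/3})},\qquad\kappa=\max\{2\theta^2q,\ 1+\theta^2q\}.$$
The same bound holds for $H_1$. Therefore the ratio in (14) and its symmetric counterpart are both at least $\exp\big((2\theta(1-\theta)q-\kappa)\Delta-O(N^{2/3})\big)$, with probability $1-o(1)$.

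Sum (14) and its analogue over all pairs, and use $\mathbf 1_{A_\rho}+\mathbf 1_{A_r}\ge1$. There are at least $e^{2\Delta}$ pairs and $O(e^\Delta)$ points, so
$$\max_{\rho\in\mathcal G_1\cup\mathcal G_2}\mathbb Q_\rho(A_\rho)\ge\exp\big((1+(2\theta-1)q-\kappa)\Delta-O(N^{2/3})\big).$$
Choose $\theta=1$ if $q\le1$, $\theta=q^{-1/2}$ if $1\le q\le4$, and $\theta=1/2$ if $q\ge4$. In each case $1+(2\theta-1)q-\kappa=-\mathcal E(q)$. Applying (9) with arbitrarily small $\eta$ gives (13). ∎

### A.3 Proof of the results up to the first threshold

In this section $s=1/2$ and $j=j_0$. Put
$$S_{r,m}=U_{r,m}-(q+1)(m-j_0),$$
and let $r_i(\rho)$ be a point of $e^{-i}\mathbb Z$ nearest to $\rho$. By (10), under both $\mathbb P_\rho$ and $\mathbb Q_\rho$,
$$\mathbb E\,e^{S_{r,m}-S_{\rho,i}}\asymp e^{-(m-i)}\ \text{ for }i=\min\{m,\ell(r,\rho)\},\qquad\mathbb E\,e^{S_{\rho,i}-S_{r_i(\rho),i}}\asymp1.\tag{15}$$

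Let $W\ni\rho_0$ be an interval of possible ranges, with length of order $e^{-j_0}$. Let $\overline{\mathbb P}$ and $\overline{\mathbb Q}$ be the joint laws in which $\rho$ is uniform on $W$ and the data follow $\mathbb P_\rho$ and $\mathbb Q_\rho$ respectively. By Jensen's inequality, (9) also holds for these joint laws. For $j_0<k\le N$, define
$$M_k(\rho)=e^N\int_{W\cap[\rho-e^{-k},\,\rho+e^{-k}]}e^{S_{r,N}}\,dr.$$

**Lemma A.6.** We can write $M_k(\rho)=\sum_{m=k}^Ne^{S_{\rho,m}}\xi_m$, with $\xi_m\ge0$ and $\mathbb E_{\mathbb Q_\rho}\xi_m\lesssim1$. Moreover, for every estimator, every $i\in[j_0,N]$ and every $\eta>0$,
$$\overline{\mathbb Q}\Big(|\hat\rho-\rho|\le\tfrac12e^{-k},\ \ M_k(\rho)\le\eta\,e^{S_{r_i(\rho),i}}\Big)\lesssim\eta.\tag{16}$$

*Proof.* Split the integral according to $m=\ell(r,\rho)$. Each piece has length $O(e^{-m})$, so the first claim follows from (15).

The density of $\overline{\mathbb Q}$ with respect to $d\rho\otimes\mathbb Q$ has order $e^Ne^{S_{\rho,N}}$. Fix the data and a point $r\in e^{-i}\mathbb Z$. Let $W_r$ be the set of $\rho\in W$ for which $r_i(\rho)=r$ and the event in (16) occurs. If $\rho'\in W_r$, then all of $W_r$ lies within $e^{-k}$ of $\rho'$. Hence
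$$e^N\int_{W_r}e^{S_{\rho,N}}d\rho\le M_k(\rho')\le\eta\,e^{S_{r,i}}.$$
Only $O(e^{i-j_0})$ points $r$ can occur, and each satisfies $\mathbb E_{\mathbb Q}e^{S_{r,i}}\asymp e^{-(i-j_0)}$. Summing over them proves (16). ∎

*Proof of Theorem 3.3, lower bound.* Take $\rho_0=C_-^{-2}$, so that $q<1$, and let $t=(1-q)/4$. Under $\mathbb Q_\rho$,
$$\mathbb E\,e^{2tS_{\rho,m}}\asymp e^{(2t(q-1)+4t^2q)(m-j_0)}\le e^{-(1-q)^2(m-j_0)/4}.$$
Subadditivity of $z\mapsto z^t$, Cauchy–Schwarz and Lemma A.6 give $\mathbb E M_k(\rho)^t\lesssim e^{-c(k-j_0)}$, with $c=(1-q)^2/8$.

Apply (16) with $i=j_0$, for which $S_{r,j_0}=0$. We obtain
$$\overline{\mathbb Q}\big(|\hat\rho-\rho|\le\tfrac12e^{-k}\big)\lesssim\eta+\eta^{-t}e^{-c(k-j_0)}.$$
Choose $\eta$ small, and then $k-j_0$ equal to a large constant. By (9), the same event has $\overline{\mathbb P}$-probability at most $1/2$ for every estimator. Hence $R_n(J)\gtrsim e^{-2k}\asymp1/n$. ∎

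*Proof of Theorem 3.3, upper bound.* Let
$$y_r=|\lambda|^{-1/2}\sin(r|\lambda|)\,\mathbf 1_{\{\sqrt n\le|\lambda|\le2\sqrt n\}},$$
and let $\psi$ be the projection of $\mathbb R$ on $[-L,L]$. For constants $L$ and $\varepsilon$ chosen below, consider
$$\check C=\bar C\,\big(1-\varepsilon n^{-1/2}\psi(\widehat U(y_{\bar\rho}))\big).$$
It suffices to bound its limiting risk along subsequences on which the true range converges, to $\rho$ say. Write $\rho_n$ for the true range and $Z=(CG)^{-1/2}\mathbf X$.

By (6) and Lemma A.3, the mean of $U(y_{\rho_n+u/\sqrt n};Z)$ converges, locally uniformly in $u$, to
$$\nu(u)=-\kappa_\rho\int_1^2\frac{\sin(uv)}v\,dv,\qquad\kappa_\rho=\frac{1-\rho}{4\pi}\sqrt{\frac2{\pi\rho}}.$$
The centered process, indexed by $u$, has bounded variance, and its increments have variance $O(|u-u'|^2)$. It is therefore tight. Its covariance with $\zeta_n$ is $O(n^{-1/2}\|y_r\|_1)=O(n^{-1/4})$. Along a further subsequence, it converges jointly with $\zeta_n$ to a centered Gaussian process $\xi$ that is independent of the limit $\zeta\sim\mathcal N(0,2)$.

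By (11), $\sup_r|\widehat U(y_r)-U(y_r;Z)|=O_P(n^{-1/4})$. Also $\sqrt n(\bar\rho-\rho_n)$ converges to $-2\rho\zeta$. Thus $\widehat U(y_{\bar\rho})$ converges in law, jointly with $\zeta_n$, to $Y=\nu(-2\rho\zeta)+\xi(-2\rho\zeta)$. Since $\zeta_n$ has a bounded fourth moment,
$$n\,\mathbb E(\check C/C-1)^2\to\mathbb E(\zeta-\varepsilon\psi(Y))^2\le2-2\varepsilon\,\mathbb E[\zeta\psi(Y)]+\varepsilon^2L^2.$$

Using $\mathbb E[\zeta\sin(a\zeta)]=2ae^{-a^2}$, we find
$$\mathbb E[\zeta Y]=4\rho\kappa_\rho\int_1^2e^{-4\rho^2v^2}dv\ge c_0>0,$$
where $c_0$ depends only on $I$. Moreover, $|Y-\psi(Y)|\le Y^2/L$ and $\mathbb E[Y^2\mid\zeta]\lesssim1$. So a large fixed $L$ ensures $\mathbb E[\zeta\psi(Y)]\ge c_0/2$. With $\varepsilon=c_0/(2L^2)$, the limiting risk is at most $2-c_0^2/(4L^2)$. ∎

*Proof of Theorem 3.4.* For $C_0\in J_n$, we have $\sqrt N(q-1)\to\mu=C_*x/(2\pi^2)$. Let $\rho$ be any sequence of ranges corresponding to $J_n$. By Proposition A.4, under $\mathbb P_\rho$,
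$$\mathbb ES_{\rho,m}=(q-1)(m-j_0)+O(1),\qquad\operatorname{Cov}(S_{\rho,m},S_{\rho,m'})=2q(\min(m,m')-j_0)+O(1).$$
The matrices of these quadratic forms have vanishing operator norms, and the increments have fourth central moments $O(|m-m'|^2)$. Hence the linear interpolation of $m/N\mapsto N^{-1/2}S_{\rho,m}$, extended by $0$ to the left, converges in law in $C[1/2,1]$ to
$$u\mapsto\sqrt2(B_u-B_{1/2})+\mu(u-1/2).\tag{17}$$
For $x=0$, Lévy's theorem says that the maximizer is unique and that $2\tau_0-1$ has the arcsine law. By the Cameron–Martin theorem, $\tau_x$ is unique and has no atoms for every $x$.

*No estimator does better.* Let $W$ be the set of ranges corresponding to $J_n$. Choose $k=tN-O(1)$ so that $|\widehat C-C|\le n^{-t}$ implies $|\hat\rho-\rho|\le\frac12e^{-k}$, after projecting $\widehat C$ on $J$. Apply (16) with $\eta=N^{-2}$ for each $i\le k$. Apply Markov's inequality to the variables $\xi_m$ and to the second estimate in (15). Outside an event of $\overline{\mathbb Q}$-probability $O(1/N)$, the inequality $|\widehat C-C|\le n^{-t}$ then implies
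$$N^3\max_{m\ge k}e^{S_{\rho,m}}\ \ge\ M_k(\rho)\ \ge\ N^{-4}\max_{i\le k}e^{S_{\rho,i}}.$$
By (9), the exceptional event also has vanishing $\overline{\mathbb P}$-probability, uniformly over estimators. By (17), the upper limit of the average success probability is at most $\mathbb P(\tau_x\ge t)=\mathbb P(\tau_x>t)$.

*The penalized scan attains the limit.* Take $\rho_0=\rho$. Consider the pairs $(r,m)$ with $r\in e^{-m}\mathbb Z$ and $|r-\rho|\le2Nn^{-1/2}$, and put $i(r,m)=\min\{m,\ell(r,\rho)\}$. For given $m$ and $i$, there are $O(Ne^{m-i})$ such points $r$. By (15),
$$\mathbb E\sum_{(r,m)}e^{S_{r,m}-S_{\rho,i(r,m)}}\lesssim N^3.$$
So, with probability $1-O(1/N)$, the following hold for all these pairs and all $m$:
$$S_{r,m}\le S_{\rho,i(r,m)}+4\log N,\qquad S_{r_m(\rho),m}\ge S_{\rho,m}-2\log N.$$

By Lemma A.5, with probability tending to one, every candidate in the penalized scan is such a pair, and every $(r_m(\rho),m)$ is a candidate. The criterion being maximized differs from $S_{r,m}$ by $O_P(1)$, uniformly over candidates. Therefore $\hat\imath=i(\hat\rho_{\rm pen},\hat m)$ satisfies
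$$S_{\rho,\hat\imath}\ge\max_mS_{\rho,m}-O_P(\log N).$$
By (17) and uniqueness of the maximizer, $\hat\imath/N$ converges in law to $\tau_x$. Since $|\hat\rho_{\rm pen}-\rho|\le e^{-\hat\imath}$ whenever $\hat\imath>j_0$, the lower limit of the success probability is at least $\mathbb P(\tau_x>t)$. ∎

### A.4 Proof of the remaining result

*Proof of Theorem 3.1.* By (5) and Lemma A.2, the Kullback–Leibler divergence between the laws with covariances $Cg_\rho$ and $C'g_{\rho'}$ is at most
$$K\big(n|C-C'|^2+\|b_\rho-b_{\rho'}\|_2^2\big).\tag{18}$$

**1)** The upper bound follows from Lemma A.5. For the lower bound, fix $C_0$ interior to $J$, with range $\rho_0$. By (5),
$$\|b_\rho-b_{\rho_0}\|_2^2\lesssim\int\min\{|\rho-\rho_0|^2[\lambda]^{2s},\,[\lambda]^{2s-2}\}\lesssim|\rho-\rho_0|^{1-2s}.$$
For $C=C_0+O(n^{-1/2})$, the law $\mathbb P_C$ is thus within $o(1)$ in total variation of the law with covariance $Cg_{\rho_0}$. After a fixed linear transformation, the latter is the law of $n+1$ independent $\mathcal N(0,C)$ variables.

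In that experiment, the local asymptotic minimax theorem [16, Theorem 8.11] bounds the worst risk of $\sqrt n(\widehat C-C)$ from below by the risk of $\mathcal N(0,2C_0^2)$, for each truncated quadratic loss. This bound transfers to $\mathbb P_C$ because the loss is bounded. Letting the truncation level grow gives $\liminf nR_n(J)\ge2$.

**2)** By (5), the bound (18) is $O(|C-C'|^2n^{1+2s})$ within model (1). Le Cam's two-point argument, with $|C-C'|$ a small multiple of $n^{-s-1/2}$, gives the lower bound.

For the upper bound, the semi-variogram is $V(h)=\min(C|h|^s,1)$. Away from the origin, its second derivative on $(0,1)$ is the sum of a locally bounded function and an atom of mass $-s/\rho$ at $\rho$. Hence, for $k/n$ within $1/n$ of $I$,
$$\mathbb E\hat c(k)=n^s\Big(V\big(\tfrac{k+1}n\big)-2V\big(\tfrac kn\big)+V\big(\tfrac{k-1}n\big)\Big)=-\frac s\rho\,n^{s-1}(1-|k-n\rho|)^++O(n^{s-2}).$$
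The covariance matrix of $(Y_k)$ has bounded norm, because $n^{1+s}|1-e^{i\lambda/n}|^2w(\lambda)\lesssim1$. Thus $\operatorname{Var}\hat c(k)\lesssim1/n$.

Fix a small $\varepsilon>0$. With probability $1-O(ne^{-cn^{2s-1}})$ for some $c>0$, every $\hat c(k)$ is within $\varepsilon n^{s-1}$ of its mean. On this event $|\hat k-n\rho|<1$, so the three lags used by the estimator cover the support of $k\mapsto(1-|k-n\rho|)^+$. This function has sum $1$ and barycenter $n\rho$. Consequently, on the same event,
$$n\,|\hat\rho_{\rm lag}-\rho|\lesssim n^{1-s}\Big(n^{s-2}+\sum_{|k-n\rho|\le2}|\hat c(k)-\mathbb E\hat c(k)|\Big).$$
The right side has second moment $O(n^{1-2s})$. The projected estimator is bounded on the complementary event, so its risk is $O(n^{-1-2s})$. ∎
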